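\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\Sym}{Sym}

\title[A degree threshold for semidefinite formulations]{A degree threshold for semidefinite formulations of programs with convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the size of semidefinite programs that model a convex polynomial in $n$ variables.
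A polynomial of fixed degree that is bounded by one on the unit ball becomes convex after a radial regularization whose weight does not depend on $n$.
We prove that a weight independent of $n$ also yields semidefinite formulations of polynomial size, at every accuracy, if and only if the degree is at most four.
For quartics we construct a formulation of size $O(n^2+n\log^2(n/\eta))$ with error $\eta$, although the regularized polynomials need not be SOS-convex.
For quintics, size $\exp(n^{c})$ can be necessary even when the weight is $n^{c}$.
In particular, some strongly convex sextics need this size at a constant accuracy.
Both results are applied to fractional programs through the Charnes--Cooper transformation.
\end{abstract}

\keywords{Convex polynomials; semidefinite programming; extension complexity; fractional programs; Charnes--Cooper transformation.}

\maketitle

\section{Introduction}\label{sec:1}

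A fractional program with convex polynomial data has the form
\begin{equation}\label{FP}
\inf_{x}\left\{\frac{f(x)}{g(x)}\;\Big|\; h_i(x)\le0,\ i=1,\ldots,m\right\},\tag{FP}
\end{equation}
where $f$, $-g$ and the $h_i$ are convex polynomials, with $f\ge0$ and $g>0$ on the feasible set.
The Charnes--Cooper transformation (CCT) replaces each polynomial by its perspective and gives one convex program \cite{CC,Schaible}.
Taking perspectives preserves descriptions by linear matrix inequalities.
Hence \eqref{FP} becomes a single semidefinite program (SDP) once the epigraphs of its data have such descriptions, and their sizes determine the size of that SDP.

For SOS-convex polynomials of fixed degree, Helton and Nie \cite{HN} gave exact descriptions of polynomial size.
They also gave descriptions under curvature assumptions, without a polynomial bound on the size.
Yang, Jiao and Lee \cite{YJL} solve \eqref{FP} by one SDP when the data are SOS-convex.
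For general convex data they obtain a hierarchy of SDPs that converges asymptotically.
This leaves open whether the hierarchy is forced by the problem, or whether a small SDP of a different kind could do the same work.

Computational hardness does not settle the matter, because convex polynomials can be minimized over polyhedra in polynomial time to any accuracy \cite{SSW}.
Neither does the failure of sums of squares, which are only one source of SDPs.

The question already arises for the simplest convex polynomials beyond the SOS-convex class,
\begin{equation}\label{eq:model}
p(x)+\Lambda(1+|x|^2)^d,\qquad \deg p\le 2d,\qquad \max_{|x|\le1}|p(x)|\le1 .
\end{equation}
They are convex once $\Lambda$ exceeds a constant depending only on $d$.
Their homogeneous versions are Blekherman's examples of convex forms that are not sums of squares \cite{Ble}.
Radially regularized polynomials are also the subproblems of higher-order Newton methods, where the weight is chosen to ensure convexity \cite{Nes} or SOS-convexity \cite{ACZ}.
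We determine the degrees of $p$ for which a weight independent of the dimension gives small SDPs.

Superpolynomial lower bounds for arbitrary SDP formulations of explicit combinatorial problems were obtained by Lee, Raghavendra and Steurer \cite{LRS}.
Recently, exponential or nearly exponential bounds were proved for perfect matchings \cite{OAI} and for the approximation of constraint satisfaction problems \cite{KL}.
These results concern polytopes, whereas \eqref{eq:model} is smooth and uniformly curved.
Our lower bound uses a variant of the recursive noise decomposition of Kothari and Lin \cite{KL}, the pseudo-calibration of Barak et al.\ \cite{BHK}, and a low-degree likelihood computation of the kind surveyed in \cite{KWB}.
Our upper bound is motivated by self-conjugate representations of monotone sets \cite{Fit,BW}.
It reaches high accuracy through quadrature, as in \cite{FSP}.

\subsection*{Contributions}
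All approximations below are uniform on the unit ball.
\begin{enumerate}[\upshape (i)]
\item If $d=2$ and $\Lambda\ge90$, every polynomial \eqref{eq:model} has a semidefinite formulation with error $\eta$ and size $O(n^2+n\log^2(n/\eta))$.
The same holds for every convex quartic after a regularization proportional to the norm of its quartic part (Theorem~\ref{thm:upper}).
\item For every $d\ge1$, large $n$ and $10\le\Lambda\le n^{c}$, there is a quintic form $p$, bounded by one on the ball, for which every formulation of $p+\Lambda(1+|x|^2)^d$ with error $c_d/\Lambda$ has size at least $\exp(n^{c})$ (Theorem~\ref{thm:lower}).
With $d=3$ and $\Lambda=10$ we obtain strongly convex sextics that have no small formulation at constant accuracy.
\item Fractional programs with the data in (i) are solved to any accuracy by one SDP of polynomial size, with no rank condition for extracting a solution.
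For the sextics in (ii), the hierarchy of \cite{YJL} has a constant gap up to level $n^{\Omega(1)}$.
So does any other relaxation of the numerator of comparable size (Corollaries~\ref{cor:upper} and~\ref{cor:lower}).
\end{enumerate}

Section~\ref{sec:2} fixes the model and collects known facts.
Section~\ref{sec:3} constructs the relaxations for quartics, and Section~\ref{sec:4} proves the lower bound.
Section~\ref{sec:5} treats fractional programs.
Section~\ref{sec:6} states what remains open.

\section{Preliminaries}\label{sec:2}

\subsection{Basic notation}
We write $|\cdot|$ for Euclidean norms, $\B$ for the closed unit ball, and $\omega(x):=1+|x|^2$.
The space of symmetric $r\times r$ matrices is $S^r$.
The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.
The letter $C$ denotes absolute constants, which may change from line to line.

A \emph{spectrahedral shadow of size $r$} is a set
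\[
\{z\mid \exists\,\xi:\ (z,\xi)\in\mathcal L,\ \mathcal A(z,\xi)\succeq0\},
\]
where $\mathcal L$ is an affine subspace and $\mathcal A$ is an affine map into $S^r$.
The coefficients are arbitrary real numbers, and the number of auxiliary variables is not restricted.

\begin{definition}
Let $f:\B\to\R$ and $\eta\ge0$.
An \emph{$\eta$-relaxation} of $f$ is a spectrahedral shadow $S$ with
\[
\{(x,f(x))\mid x\in\B\}\subseteq S\subseteq\{(x,\tau)\mid x\in\B,\ \tau\ge f(x)-\eta\}.
\]
The least size of an $\eta$-relaxation is denoted by $\sxc_\eta(f)$.
\end{definition}

Adding the last coordinates of two relaxations gives
\begin{equation}\label{eq:sum}
\sxc_{\eta+\eta'}(f+f')\le\sxc_\eta(f)+\sxc_{\eta'}(f').
\end{equation}
The next lemma combines the factorization theorem of \cite{GPT} with a rescaling as in \cite{BDP}.
We recall the argument.

\begin{lemma}\label{lem:fact}
Let $S$ be a spectrahedral shadow of size at most $r-1$.
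Let $z_u\in S$ be finitely many points, and let $\ell_v$ be finitely many affine functions that are nonnegative on $S$ and satisfy $\ell_v(z_u)\le W$, where $W>0$.
Then there are $A(u),B(v)\in S^r$ with $0\preceq A(u),B(v)\preceq I$ and
\[
\ell_v(z_u)=Wr\,\tr\big(A(u)B(v)\big).
\]
\end{lemma}

\begin{proof}
Add to $\mathcal L$ the equations saying that $\mathcal A$ vanishes on the common kernel of the feasible matrices.
On the complement of that kernel, the matrix inequality is strictly feasible.
SDP duality then gives $Y_v\succeq0$ and $c_v\ge0$ with $\ell_v(z)=\tr(Y_v\mathcal A(z,\xi))+c_v$ on $\mathcal L$.
Choosing a lift of each $z_u$, we obtain $\ell_v(z_u)=\tr(A_uB_v)$ with positive semidefinite matrices of order at most $r$.

Restrict to the span of the ranges of the $A_u$.
After a congruence, $I$ maximizes the determinant on the convex hull of the $A_u$.
Optimality gives $\tr A_u\le r$, and membership of $I$ in the hull gives $\tr B_v\le W$.
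Take $A_u/r$ and $B_v/W$, padded with zeros.
\end{proof}

\subsection{Real polynomials}
For a polynomial $p$ put $\|p\|:=\max_{\B}|p|$, and let $p_k$ be its homogeneous part of degree $k$.
We use three classical facts.
\begin{enumerate}[\upshape (P1)]
\item If $p$ is a form of degree $k$, its symmetric $k$-linear form is bounded by $\|p\|$ on unit vectors \cite{Ban}.
In particular, $\|\nabla^2p(x)\|_{\rm op}\le k(k-1)\|p\|\,|x|^{k-2}$.
\item If $\deg p\le4$ and $\|p\|\le1$, then $\|p_2\|\le8$, $\|p_3\|\le4$ and $\|p_4\|\le8$.
This is V.~A.~Markov's coefficient bound \cite{Riv} on lines through the origin.
\item A univariate polynomial of degree $2k$ that is nonnegative on $[-1,1]$ equals $P_1^2+(1-\lambda^2)P_2^2$ with $\deg P_1\le k$ and $\deg P_2\le k-1$ \cite[Theorem 1.21.1]{Sze}.
\end{enumerate}

Let $\Omega$ be either $\{\pm1\}^N$ with the uniform measure or $\R^N$ with the standard Gaussian measure.
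Write $a^{=k}$ for the Fourier or Hermite component of degree $k$ of a function $a$ on $\Omega$, and $a^{\le k}$ for the sum of the components up to degree $k$.
Put $T_\rho a:=\sum_k\rho^ka^{=k}$.
For $0\le\rho\le1$, $T_\rho a(x)$ is the mean of $a$ at a \emph{$\rho$-noisy copy} of $x$.
On the cube, this copy is obtained by flipping each coordinate independently with probability $(1-\rho)/2$.
In Gaussian space it is $\rho x+\sqrt{1-\rho^2}\,x'$ with $x'$ an independent Gaussian vector.
For matrix-valued functions, $L^s$ norms refer to the Frobenius norm.

Hypercontractivity \cite[Chapters 9--11]{OD} states that $\|a\|_{L^s}\le(s-1)^{k/2}\|a\|_{L^2}$ when $\deg a\le k$ and $s\ge2$.
Together with H\"older's inequality, it gives for $D\ge k+1\ge2$
\begin{equation}\label{eq:weight}
|\E[a^2L]|\le\|L\|_{L^D}\Big(1+\frac2{D-1}\Big)^{k}\|a\|_{L^2}^2\le8\,\|L\|_{L^D}\|a\|_{L^2}^2 .
\end{equation}
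We also need a case of complex hypercontractivity.

\begin{lemma}\label{lem:lens}
If $z=(1-s)/(1+s)$ and $|\arg s|\le\pi/3$, then $T_z$ is a contraction of complex $L^4(\Omega)$.
\end{lemma}

\begin{proof}
The Gaussian statement is Epperson's theorem \cite{Epp} for the exponent $4$.
On the cube, Fubini's theorem reduces the claim to $N=1$, where
\[
\E|a+bx|^4=|a|^4+|b|^4+2|a|^2|b|^2+4(\operatorname{Re}\bar ab)^2 .
\]
Since $|z|\le1$, we may assume $a=1$.
It suffices to show that $Q(b):=|b|^2+2(\operatorname{Re}b)^2$ satisfies $Q(zb)\le Q(b)$.
Write $b=(1+s)c$, $\theta=\arg s$ and $\varphi=\arg c$. Then
\[
Q(c+sc)-Q(c-sc)=4|s||c|^2\big(2\cos\theta+\cos(2\varphi+\theta)\big)\ge0.\qedhere
\]
\end{proof}

\section{Semidefinite Relaxations for Quartic Polynomials}\label{sec:3}

A quartic form in $x$ is a quadratic form in $xx^T$, and that quadratic form is usually indefinite.
We first give a method for interpolating an indefinite quadratic form by a convex function with a small SDP description.

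\subsection{Interpolating an indefinite quadratic form}

\begin{lemma}\label{lem:quad}
For $\varepsilon>0$ there are $J\le C\log^2(2+1/\varepsilon)$ distinct numbers $t_j>0$ and weights $c_j>0$ such that, with $r_j(\lambda):=1/(1+t_j(1-\lambda))$, the function
\[
e(\lambda):=\sum_{j=1}^Jc_j\big(1-r_j(\lambda)\big)^2-(1-\lambda)
\]
satisfies $|e|\le\varepsilon$ on $[-1,1]$.
\end{lemma}

\begin{proof}
For $L=1-\lambda\in[0,2]$ we have $L=\int_0^\infty L^2(1+tL)^{-2}\,dt$.
The part of the integral outside $[2^{-k},2^k]$ is at most $5\cdot2^{-k}$.
On each of the $2k$ remaining dyadic intervals $[a,2a]$, use the $k$-point Gauss--Legendre rule.
It has positive weights and is exact in degree $2k-1$.

On the disc $|t-3a/2|\le a$, the integrand is holomorphic and bounded by $M_a:=4\min(1,a^{-2})$.
On $[a,2a]$ it is therefore within $2M_a4^{-k}$ of its Taylor polynomial of degree $2k-1$, and the rule has error at most $4aM_a4^{-k}$.
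These errors sum to at most $48\cdot4^{-k}$.
At a node $t_j$ the integrand equals $t_j^{-2}(1-r_j)^2$.
Taking $k$ of order $\log(2+1/\varepsilon)$ and $J=2k^2$ proves the claim.
\end{proof}

Fix these data.
Put $Q:=\prod_j(1+t_j(1-\lambda))^2$ and
\[
\mathcal R:=\{P/Q\mid\deg P\le2J+1\},\qquad \mathcal R_0:=\{P/Q\mid\deg P\le2J\}.
\]
Then $e\in\mathcal R$, and $\mathcal E:=\{1,r_1,r_1^2,\ldots,r_J,r_J^2\}$ is a basis of $\mathcal R_0$.
Since $Q(0)\ne0$, we have $\mathcal R=\R\cdot1\oplus\lambda\mathcal R_0$.

\begin{lemma}\label{lem:hankel}
Let $\alpha_i,\alpha_i'\in\mathcal R$ satisfy $\sum_i\alpha_i\alpha'_i=0$.
There is a skew-symmetric matrix $K$, indexed by $\mathcal E$, such that
\[
\sum_i\beta\big(z(\alpha_i),z(\alpha'_i)\big)=\sum_{r,s\in\mathcal E}K_{rs}\,\beta\big(z(r),z(\lambda s)\big)
\]
for every linear map $z$ from $\mathcal R$ to a vector space with a symmetric bilinear form $\beta$.
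\end{lemma}

\begin{proof}
Consider the multiplication map on the symmetric square of $\mathcal R$, and use the basis $\lambda^i/Q$.
Two products of basis elements have the same image exactly when their exponents have the same sum.
Hence the kernel is spanned by the elements $r\odot\lambda s-s\odot\lambda r$ with $r,s\in\mathcal R_0$.
Expand $\sum_i\alpha_i\odot\alpha_i'$ in these elements, expand $r$ and $s$ in $\mathcal E$, and apply $\beta(z(\cdot),z(\cdot))$.
\end{proof}

\begin{proposition}\label{prop:interp}
Let $V$ be a Euclidean space of dimension $N$.
Let $\mathcal C\subset V$ be defined by a strictly feasible linear matrix inequality of order $k$, with $|z|\le R$ on $\mathcal C$.
Let $\beta$ be a symmetric bilinear form with $|\beta(z,z')|\le\Gamma|z'|$ for $z\in\mathcal C$ and $z'\in V$, where $R,\Gamma>0$.
Write $\beta(z):=\beta(z,z)$ and
\[
\mathcal M:=\{m\in\mathcal C\mid\beta(m-z)\ge0\ \text{ for all }z\in\mathcal C\}.
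\]
For every $\eta>0$ there is a convex function $h:\mathcal C\to\R$ such that
\[
h\ge\beta\ \text{ on }\mathcal C,\qquad h\le\beta+\eta\ \text{ on }\mathcal M,
\]
and the epigraph of $h$ is a spectrahedral shadow of size at most $C\big(N+k\log^2(2+\Gamma R/\eta)\big)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:quad} with $\varepsilon:=\eta/(\Gamma R)$.
By (P3), applied to $(\varepsilon^2-e^2)Q^2$, there are $\varphi\in\mathcal R$ and $\psi\in\mathcal R_0$ with $\varepsilon^2-e^2=\varphi^2+(1-\lambda^2)\psi^2$.
We thus have two identities among products of elements of $\mathcal R$:
\begin{align*}
1\cdot1-\sum_jc_j(1-r_j)\cdot(1-r_j)+1\cdot e-1\cdot\lambda&=0,\\
\varepsilon\cdot\varepsilon-e\cdot e-\varphi\cdot\varphi-\psi\cdot\psi+\lambda\psi\cdot\lambda\psi&=0 .
\end{align*}
Let $K$ and $K'$ be the matrices that Lemma~\ref{lem:hankel} assigns to them.

Let $\mathcal K$ be the compact convex set of linear maps $a:\mathcal R_0\to V$ with $a(r)\in\mathcal C$ for all $r\in\mathcal E$.
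Put $\gamma:=\Gamma/(2\varepsilon R)$, and define on $\mathcal K\times\mathcal K$
\begin{align*}
\Phi(a,b):={}&\beta\big(a(1),b(1)\big)+\sum_{r,s\in\mathcal E}K_{rs}\,\beta\big(a(r),b(s)\big)\\
&+\gamma\Big(|a(\psi)|^2-|b(\psi)|^2+\sum_{r,s\in\mathcal E}K'_{rs}\langle a(r),b(s)\rangle\Big).
\end{align*}
This function is convex in $a$ and concave in $b$. Hence
\[
h(z):=\min_{a\in\mathcal K,\ a(1)=z}\ \max_{b\in\mathcal K}\ \Phi(a,b)
\]
is convex.
Skew-symmetry gives $\Phi(a,a)=\beta(a(1))$, so $h\ge\beta$.

Now let $m\in\mathcal M$.
By the minimax theorem, it suffices to find for each $b\in\mathcal K$ some $a\in\mathcal K$ with $a(1)=m$ and $\Phi(a,b)\le\beta(m)+\eta$.
Define a linear map $z:\mathcal R\to V$ by $z(1):=m$ and $z(\lambda r):=b(r)$ for $r\in\mathcal R_0$.
Let $a$ be its restriction to $\mathcal R_0$.
The identity $(1+t_j)r_j=1+t_j\lambda r_j$ and its product with $r_j$ give
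\[
a(r_j)=\frac{m+t_jb(r_j)}{1+t_j},\qquad a(r_j^2)=\frac{a(r_j)+t_jb(r_j^2)}{1+t_j}.
\]
These are convex combinations, so $a\in\mathcal K$.
By the choice of $K$ and $K'$,
\begin{align*}
\Phi(a,b)={}&\beta(m)-\sum_jc_j\,\beta\big(m-a(r_j)\big)+\beta\big(m,z(e)\big)\\
&+\gamma\big(\varepsilon^2|m|^2-|z(e)|^2-|z(\varphi)|^2\big).
\end{align*}
Each $\beta(m-a(r_j))$ is nonnegative because $m\in\mathcal M$. Therefore
\[
\Phi(a,b)-\beta(m)\le\Gamma|z(e)|-\gamma|z(e)|^2+\gamma\varepsilon^2R^2\le\frac{\Gamma^2}{4\gamma}+\gamma\varepsilon^2R^2=\eta .
\]

It remains to count the size.
Write $\psi=\sum_{s\in\mathcal E}\psi_ss$, and write the bilinear part of $\Phi$ as $\sum_{s\in\mathcal E}\langle l_s(a),b(s)\rangle$ with $l_s$ linear.
Since $-|b(\psi)|^2=\min_y(|y|^2-2\langle y,b(\psi)\rangle)$, the minimax theorem gives
\[
\max_{b\in\mathcal K}\Phi(a,b)=\min_{y\in V}\Big\{\gamma|a(\psi)|^2+\gamma|y|^2+\sum_{s\in\mathcal E}\sigma_{\mathcal C}\big(l_s(a)-2\gamma\psi_sy\big)\Big\},
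\]
where $\sigma_{\mathcal C}$ is the support function.
If $\mathcal C=\{z\mid A_0+\sum_iz_iA_i\succeq0\}$ in orthonormal coordinates, strict feasibility yields
\[
\sigma_{\mathcal C}(w)=\min\{\tr(A_0Y)\mid Y\succeq0,\ \tr(A_iY)=-w_i\text{ for }i=1,\ldots,N\}.
\]
So the epigraph of $h$ is described by $2(2J+1)$ blocks of order $k$, two blocks of order $N+1$, and one scalar inequality.
\end{proof}

\subsection{Quartic polynomials}
The cubic part is handled by the following moment relaxation, essentially the one used by Ahmadi and Zhang \cite{AZ}.

\begin{lemma}\label{lem:cubic}
If $f$ has degree at most three and is convex on $\B\subset\R^n$, then $\sxc_0(f)\le2n+3$.
\end{lemma}

\begin{proof}
Let $H:=\nabla^2f$.
Take all pairs $(L(x),L(f))$, where $L$ is a linear functional on polynomials of degree at most three with $L(1)=1$, $L(|x|^2)\le1$ and
\[
L\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}\succeq0,\qquad
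L\begin{pmatrix}x^TH(x)x&x^TH(x)\\H(x)x&H(x)\end{pmatrix}\succeq0 .
\]
Evaluations at points of $\B$ are feasible.
Conversely, $y:=L(x)$ lies in $\B$. Applying $L$ to
\[
f(x)-f(y)-\nabla f(y)^T(x-y)=(x-y)^T\big(\tfrac16H(x)+\tfrac13H(y)\big)(x-y)
\]
gives $L(f)\ge f(y)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p$ be a polynomial of degree at most four in $n$ variables. Assume that either
\begin{enumerate}[\upshape (i)]
\item $\|p\|\le1$ and $\Lambda\ge90$, or
\item $p$ is convex, $\|p_4\|\le1$ and $\Lambda\ge13$.
\end{enumerate}
Then $p+\Lambda\omega^2$ is convex on $\R^n$, and for $0<\eta\le1$
\[
\sxc_\eta(p+\Lambda\omega^2)\le C\big(n^2+n\log^2(2n/\eta)\big).
\]
\end{theorem}

\begin{proof}
We first prove the size bound for
\[
F_q(x):=q(x)+20|x|^2+5|x|^4,
\]
where $q$ is a quartic form with $\|q\|\le1$.
Let $T$ be the symmetric bilinear form on $S^n$ for which $T(xx^T,yy^T)$ is the symmetric $4$-linear form of $q$ at $(x,x,y,y)$.
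By (P1) and the spectral theorem, $|T(X,Y)|\le\|X\|_*\|Y\|_*$.
On $V:=\R^n\times S^n$ put
\begin{align*}
\mathcal C&:=\{(x,X)\mid X\succeq xx^T,\ \tr X\le1\},\\
\beta(x,X)&:=T(X,X)+20|x|^2+5(\tr X)^2 .
\end{align*}
Proposition~\ref{prop:interp} applies with $k=n+2$, $R=\sqrt2$ and $\Gamma=26\sqrt n$.

We claim that $(x,xx^T)\in\mathcal M$ for every $x\in\B$.
Let $(y,Y)\in\mathcal C$ and $\Delta:=xx^T-Y$.
Since $\Delta\preceq xx^T-yy^T$, the matrix $\Delta$ has at most one positive eigenvalue, and this eigenvalue is at most $2|x-y|$.
Hence $\|\Delta\|_*\le4|x-y|+|\tr\Delta|$, and
\[
|T(\Delta,\Delta)|\le\big(4|x-y|+|\tr\Delta|\big)^2\le20|x-y|^2+5(\tr\Delta)^2 .
\]
This proves the claim.

Next let $(x,X)\in\mathcal C$, and write $X=xx^T+Z$ with $Z\succeq0$. Then
\[
|T(X,X)-q(x)|\le2|x|^2\tr Z+(\tr Z)^2=(\tr X)^2-|x|^4 .
\]
Thus $\beta(x,X)\ge F_q(x)$, with equality when $X=xx^T$.
If $h$ is the function given by Proposition~\ref{prop:interp}, then
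\[
\{(x,\tau)\mid\exists X:\ (x,X)\in\mathcal C,\ h(x,X)\le\tau+\eta\}
\]
is an $\eta$-relaxation of $F_q$ of the required size.

Now put $\mu:=8$ in case (i) and $\mu:=1$ in case (ii). Then $\|p_4/\mu\|\le1$, and
\[
p+\Lambda\omega^2=\big[p-p_4+(2\Lambda-20\mu)|x|^2+\Lambda\big]+\mu F_{p_4/\mu}+(\Lambda-5\mu)|x|^4 .
\]
By (P1) and (P2), the Hessian of $p-p_4$ on $\B$ is at least $-40I$ in case (i) and at least $-12I$ in case (ii).
So the bracket is convex on $\B$, and Lemma~\ref{lem:cubic} applies to it.
The last term has an exact description of size $O(n)$.
The size bound follows from \eqref{eq:sum}.

Convexity is clear in case (ii).
In case (i) it follows from $\nabla^2(\omega^2)\succeq4\omega I$ and $\nabla^2p\succeq-(96|x|^2+24|x|+16)I$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} covers polynomials that are not SOS-convex.
For fixed $\Lambda$ and large $n$, the volume estimates in \cite{Ble} give quartic forms $p$ with $\|p\|\le1$ such that $p+\Lambda|x|^4$ is not a sum of squares.
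The leading form of an SOS-convex quartic is a sum of squares, so $p+\Lambda\omega^2$ is not SOS-convex.

The data of our SDP are affine in the coefficients of $p$, since $K$, $K'$ and $\psi$ depend only on $n$ and $\eta$.
The SDP relies on the bound on $\|p_4\|$ but does not certify it.
\end{remark}

\section{Lower Bounds beyond Degree Four}\label{sec:4}

The following theorem shows that Theorem~\ref{thm:upper} fails in degree five, even if the weight grows like a power of the dimension.

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$ there are $c_d>0$ and $n_d$ with the following property.
If $n\ge n_d$ and $10\le\Lambda\le n^{1/2000}$, there is a quintic form $p$ in $2n$ variables with $\|p\|\le1$ such that $f:=p+\Lambda\omega^d$ satisfies
\[
\sxc_{c_d/\Lambda}(f)\ge\exp\big(n^{1/2000}\big).
\]
The polynomial $f$ is convex on $\B$.
If $d\ge3$, it has degree $2d$ and is strongly convex on $\R^{2n}$.
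\end{theorem}

The convexity statements hold for every quintic form with $\|p\|\le1$, because (P1) gives $\nabla^2f\succeq(2d\Lambda\omega^{d-1}-20|x|^3)I$.

For the size bound we choose $p$ at random.
We build a linear functional that is almost nonnegative on matrices with a small positive semidefinite factorization.
We then show that it is negative on the matrix of gaps between $f$ and its tangent planes.

\subsection{Noise and sums of squares}
A matrix polynomial is a \emph{$t$-SOS} if it equals $\sum_iC_i^TC_i$ for matrix polynomials $C_i$ of degree at most $t$.
The recursion in the next proof is a variant of the one in \cite[Section 1.2]{KL}.
We need to approximate the matrix itself in $L^2$, which is why Lemma~\ref{lem:lens} is used.

\begin{lemma}\label{lem:smooth}
Let $0<\rho<1$.
Let $\kappa,r,t$ be positive integers with $r\le2^\kappa$ and $t\ge(2\kappa/(1-\rho))^3$.
For every measurable $A:\Omega\to S^r$ with $0\preceq A\preceq I$, there is a $t$-SOS $P$ such that
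\[
\|T_\rho A-P\|_{L^2}\le5r4^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Put $\sigma:=\rho^{1/\kappa}$ and $y:=(2\kappa/(1-\rho))^{3/2}$.
We first show that for every real function $a$ with $|a|\le1$, the function $T_\sigma a$ is within $4^{-\kappa}$ in $L^4$ of a real polynomial of degree at most $t$.

Define $z(\zeta)$ on the unit disc by
\[
\frac{1-z(\zeta)}{1+z(\zeta)}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2/3},
\]
and expand $T_{z(\zeta)}a=\sum_i\zeta^ia_i$.
Since $z(0)=0$ and $z$ has real Taylor coefficients, $a_i$ is a real polynomial of degree at most $i$.
Lemma~\ref{lem:lens} and Cauchy's formula give $\|a_i\|_{L^4}\le1$.
The point $\zeta\in(0,1)$ with $z(\zeta)=\sigma$ satisfies $1-\zeta\ge((1-\sigma)/2)^{3/2}\ge1/y$.
Since $t\ge y^2$, truncation after $i=t$ has error at most
\[
ye^{-t/y}\le ye^{-y}\le e^{-y/2}\le4^{-\kappa}.
\]

Now set $A_0:=A$, $\bar A_j:=T_\sigma A_j$ and $A_{j+1}:=4(\bar A_j-\bar A_j^2)$.
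All these matrices lie between $0$ and $I$.
Iterating $T_\sigma A_j=\bar A_j^2+A_{j+1}/4$ gives
\[
T_\rho A=\sum_{j=0}^{\kappa-1}4^{-j}\,T_\sigma^{\kappa-1-j}(\bar A_j^2)+4^{-\kappa}A_\kappa .
\]
Applying the first step entrywise, we get symmetric matrix polynomials $C_j$ of degree at most $t$ with $\|\bar A_j-C_j\|_{L^4}\le r4^{-\kappa}\le1$.
Hence $\|\bar A_j^2-C_j^2\|_{L^2}\le3r4^{-\kappa}$.

Take $P:=\sum_j4^{-j}T_\sigma^{\kappa-1-j}(C_j^2)$.
Noise averages a polynomial over affine substitutions, so averaging Gram matrices shows that $P$ is a $t$-SOS.
The total error is at most $(4r+\sqrt r)4^{-\kappa}$.
\end{proof}

\subsection{A planted model}
From now on $n$ is large, and
\[
n^{-1/800}\le\delta\le\tfrac1{50},\qquad\rho:=1-\delta,\qquad D:=\lfloor n^{1/40}\rfloor .
\]
All estimates are uniform in $\delta$.

Let $u$ be uniform on $\{\pm1\}^n$, and let $v$ be a $\rho$-noisy copy of $u$.
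Put $\hat u:=u/\sqrt n$, $\hat v:=v/\sqrt n$, $c:=\langle\hat u,\hat v\rangle$ and $s:=\sqrt{1-c^2}$.
Call $(u,v)$ \emph{typical} if $\delta/2\le1-c\le2\delta$.
By Chebyshev's inequality this has probability $1-o(1)$, and it implies $s^2\ge\delta/2$.

Let $\mathcal H:=(\R^n)^{\otimes4}$.
We define a symmetric operator $\Xi=\Xi(u,v)$ on $\mathcal H$.
For an atypical pair put $\Xi:=0$.
For a typical pair, the symmetrized tensors
\[
S_j:=\Sym\big(\hat u^{\otimes(4-j)}\otimes\hat v^{\otimes j}\big),\qquad j=0,\ldots,4,
\]
are linearly independent.
Take orthonormal vectors $e_0,e_1,e_3,e_4$ in an auxiliary space, and set
\[
y_0:=e_0,\quad y_1:=ce_0+\tfrac s2e_1,\quad y_2:=c^2(e_0+e_4),\quad y_3:=ce_4+\tfrac s2e_3,\quad y_4:=e_4 .
\]
Let $\Xi$ be the symmetric operator with range in the span of the $S_j$ such that
\begin{equation}\label{eq:Xi}
\langle S_j,(I+\Xi)S_l\rangle=\langle y_j,y_l\rangle,\qquad0\le j,l\le4 .
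\end{equation}
Then $I+\Xi\succeq0$, and $\Xi(u,v)=\Xi(v,u)$.
Since $\langle S_0,S_j\rangle=c^j$ and $|S_1|^2=c^2+s^2/4$, we have
\begin{equation}\label{eq:hidden}
\langle S_j,\Xi S_l\rangle=0\ \text{ if }j+l\le2,\qquad\langle S_0,\Xi S_4\rangle=-c^4 .
\end{equation}
Thus a Gaussian quartic with covariance $I+\Xi$ takes independent values at the nearby points $\hat u$ and $\hat v$.
The vanishing in \eqref{eq:hidden} will hide this from low-degree tests that know only one of the two points.

Put $g:=(\hat v-c\hat u)/s$. The tensors
\[
b_j:=\tbinom4j^{1/2}\Sym\big(\hat u^{\otimes(4-j)}\otimes g^{\otimes j}\big),\qquad j=0,\ldots,4,
\]
are orthonormal.
Each $b_j$ is a combination of $S_0,\ldots,S_j$ with coefficients $O(s^{-4})$. Consequently,
\begin{equation}\label{eq:basis}
\Xi=\sum_{j+l\ge3}\xi_{jl}\,b_jb_l^T,\qquad\|\Xi\|_{\rm op}\le C\delta^{-4}.
\end{equation}

Let $G=(G_1,\ldots,G_n)\in\mathcal H^n$.
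The symbol $\E_G$, and all $L^s$ norms in $G$, refer to the standard Gaussian measure.
In the \emph{planted law} $\E_{\rm pl}$, we first draw $(u,v)$ and then draw the $G_i$ independently from $N(0,I+\Xi(u,v))$.
With $H_\alpha$ the orthonormal Hermite polynomials, put
\[
L_k^{u,v}(G):=\sum_{|\alpha|=k}\E_{\rm pl}[H_\alpha\mid u,v]\,H_\alpha(G),\qquad L_k^u:=\E_{v}[L_k^{u,v}\mid u].
\]
Define $L_k^v$ symmetrically.

\begin{lemma}\label{lem:low}
For all $u,v,k$ we have $\|L_k^{u,v}\|_{L^2}\le n^k$.
Moreover, if $|w_k|\le1$ for $0\le k\le D$, then for all $u$
\[
\Big\|\sum_{k=0}^Dw_kL_k^u\Big\|_{L^D}\le2 .
\]
The same bound holds for $L_k^v$.
\end{lemma}

\begin{proof}
By the Hermite generating function, $L_k^{u,v}$ vanishes for odd $k$, and $L_{2k}^{u,v}$ is a homogeneous polynomial of degree $k$ in $\Xi$.
For small $\Xi$ and $\Xi'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-\Xi\Xi')^{-n/2}$.
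By homogeneity, for $\Xi=\Xi(u,v)$ and $\Xi'=\Xi(u,v')$ we get the identity of formal power series
\[
\sum_kz^k\langle L_{2k}^{u,v},L_{2k}^{u,v'}\rangle=\det(I-z\Xi\Xi')^{-n/2}.
\]
Let $\varrho$ be the spectral radius of $\Xi\Xi'$, which has rank at most five.
The series is majorized by $(1-z\varrho)^{-5n/2}$, so
\begin{equation}\label{eq:inner}
|\langle L_{2k}^{u,v},L_{2k}^{u,v'}\rangle|\le(3n\varrho)^k .
\end{equation}
Taking $v'=v$ and using \eqref{eq:basis} proves the first assertion.

Now fix $u$, and let $v,v'$ be independent $\rho$-noisy copies of it.
Suppose both pairs are typical, and put $a:=\langle g,g'\rangle$.
Then $\langle b_j,b'_l\rangle$ equals $a^j$ if $j=l$ and vanishes otherwise.
So the nonzero eigenvalues of $\Xi\Xi'$ are those of the product of the $5\times5$ matrices $(a^{(j+l)/2}\xi_{jl})$ and $(a^{(j+l)/2}\xi'_{jl})$, for a fixed complex square root of $a$.
By \eqref{eq:basis},
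\[
\varrho\le C\delta^{-8}|a|^3 .
\]
If either pair is atypical, then $\varrho=0$.

Since $g\perp\hat u$, we have $|a|\le\sqrt{2/\delta}\,|\langle g,\hat v'-\rho\hat u\rangle|$.
Given $(u,v)$, the last inner product is centered and subgaussian with variance proxy $1/n$.
Averaging \eqref{eq:inner} therefore gives, for $1\le k\le D$,
\[
\|L_{2k}^u\|_{L^2}^2\le\big(C\delta^{-19/2}k^{3/2}n^{-1/2}\big)^k\le n^{-2k/5}.
\]
By hypercontractivity, $\|L_k^u\|_{L^D}\le(\sqrt D\,n^{-1/10})^k\le2^{-k}$ for $0\le k\le D$.
Summing over $k$ finishes the proof.
\end{proof}

\subsection{The separating functional}
Set
\[
\kappa:=\lceil n^{1/800}\rceil,\qquad t:=\lceil(2\kappa/\delta)^3\rceil .
\]
Let $\chi(u,v)$ be the vector of all multilinear monomials in $(u,v)$ of degree at most $2t$.
Its length $R$ is at most $(2n+1)^{2t}$. Put
\[
\sigma:=2^{-1/2},\qquad\kappa_1:=\lceil\log_2(nR)\rceil,\qquad\ell:=2\big\lceil(2\kappa_1/(1-\sigma))^3\big\rceil .
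\]
Then $\ell=O(n^{18/800}\log^3n)$, so $2t<D$ and $2\ell<D$ for large $n$.
For each $G$, define the pseudo-calibrated functional
\[
\tE_G[M]:=\E_{u,v}\Big[M(u,v)\sum_{k=0}^\ell\sigma^kL_k^{u,v}(G)\Big].
\]
If $M_G(u,v)$ is square integrable in $G$, then
\begin{equation}\label{eq:calib}
\E_G\tE_G[M_G]=\E_{\rm pl}\big[(T_\sigma M_G)^{\le\ell}\big],
\end{equation}
where the noise and the truncation act on $G$.
We write $M^\rho$ for the result of applying $T_\rho$ to $M$ in both $u$ and $v$.

\begin{proposition}\label{prop:func}
There is a function $Z(G)\ge0$ with $\E_GZ\le1/n$ such that the following holds for every $G$.
Suppose that
\[
M(u,v)=Wr\,\tr\big(A(u)B(v)\big)\le W,
\]
where $W>0$, $r\le2^{\kappa/2}$, and $A(u),B(v)\in S^r$ lie between $0$ and $I$.
If $M$ has degree at most $2t$ in each of $u$ and $v$, then
\[
\tE_G[M^\rho]\ge-WZ(G).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: positivity on squares.}
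Let $\Pi(G)$ be the projector onto the negative eigenspace of $\tE_G[\chi\chi^T]$, and put
\[
\nu(G):=-\tr\big(\Pi(G)\,\tE_G[\chi\chi^T]\big)\ge0 .
\]
Lemma~\ref{lem:smooth}, applied in Gaussian space, gives an $(\ell/2)$-SOS $P_0$ with $\|T_\sigma\Pi-P_0\|_{L^2}\le5R4^{-\kappa_1}$.
The same bound holds for
\[
E:=(T_\sigma\Pi)^{\le\ell}-P_0=(T_\sigma\Pi-P_0)^{\le\ell}.
\]
The polynomial $\|E\|_F^2$ has degree at most $2\ell$.
So Lemma~\ref{lem:low} and \eqref{eq:weight} give
\[
\E_{\rm pl}\|E\|_F^2=\E_u\E_G\Big[\|E\|_F^2\sum_{k\le2\ell}L_k^u\Big]\le16\|E\|_{L^2}^2 .
\]
Using \eqref{eq:calib}, $\chi^TP_0\chi\ge0$ and $|\chi|^2=R$, we obtain
\[
\E_G\nu=-\E_{\rm pl}\big[\chi^T(P_0+E)\chi\big]\le20R^24^{-\kappa_1}\le20/n^2 .
\]
Let $\E_0$ be the uniform expectation on $\{\pm1\}^{2n}$, and put $\tE'_G:=\tE_G+\nu(G)\E_0$.
Since $\E_0[\chi\chi^T]=I$, the functional $\tE'_G$ is nonnegative on squares of polynomials of degree at most $2t$.

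\smallskip
\emph{Step 2: the marginals.}
On functions of $u$ alone, $\tE_G$ has the signed density $\mu_G(u):=\sum_{k\le\ell}\sigma^kL_k^u(G)$.
Let $\mu'_G(v)$ be the corresponding density for $v$, and put
\[
Z_0(G):=8\|\mu_G\|_{L^D}+8\|\mu'_G\|_{L^D}+\nu(G),
\]
where the norms are taken on the cube.
Lemma~\ref{lem:low}, Jensen's inequality and Fubini's theorem give $\E_GZ_0\le33$.

Let $a(u)$ and $b(v)$ be polynomials of degree at most $2t$.
By \eqref{eq:weight}, $\tE'_G[a(u)^2]\le Z_0\|a\|_{L^2}^2$, and likewise for $b$.
The Cauchy--Schwarz inequality for $\tE'_G$ now yields
\begin{equation}\label{eq:cs}
\big|\tE'_G\tr\big(X(u)Y(v)\big)\big|\le Z_0\|X\|_{L^2}\|Y\|_{L^2}
\end{equation}
for all matrix polynomials $X,Y$ of degree at most $2t$.

\smallskip
\emph{Step 3: arbitrary factorizations.}
Put $A':=(T_\rho A)^{\le2t}$ and $B':=(T_\rho B)^{\le2t}$.
The degree assumption gives $M^\rho=Wr\tr(A'B')$.
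By Lemma~\ref{lem:smooth} on the cube, there are $t$-SOS matrices $P(u)$ and $P'(v)$ within $\varepsilon:=5r4^{-\kappa}\le1$ of $A'$ and $B'$ in $L^2$.
The polynomial $\tr(P(u)P'(v))$ is a sum of squares of polynomials of degree at most $2t$, so $\tE'_G$ is nonnegative on it.

Apply \eqref{eq:cs} to $A'B'-PP'=(A'-P)B'+P(B'-P')$.
Since $\|A'\|_{L^2},\|B'\|_{L^2}\le\sqrt r$, this gives $\tE'_G\tr(A'B')\ge-3Z_0\varepsilon\sqrt r$.
Finally, $\E_0M^\rho\le W$. Hence
\[
\tE_G[M^\rho]\ge-W\big(\nu+15r^{5/2}4^{-\kappa}Z_0\big).
\]
The function $Z:=\nu+15\cdot2^{-3\kappa/4}Z_0$ has the required properties.
\end{proof}

The factorization in Proposition~\ref{prop:func} may depend on $G$ in any way.
This is what allows us to treat SDPs tailored to the polynomial.

\subsection{Proof of Theorem~\ref{thm:lower}}
For $x,w\in\R^n$ define
\[
q_G(x):=n^{-1/2}\big(\langle G_i,x^{\otimes4}\rangle\big)_{i=1}^n,\qquad p_G(x,w):=-\tfrac1{12}\langle w,q_G(x)\rangle ,
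\]
and put $f_G:=p_G+\Lambda\omega^d$.
Call $G$ \emph{good} if $|q_G(x)|\le12|x|^4$ for all $x$.
For good $G$ we have $\|p_G\|\le1$.

The probability that $G$ is not good is at most $e^{-n}$.
Indeed, take a $1/10$-net of the unit sphere with at most $21^n$ points.
The norm of the $5$-linear form $n^{-1/2}G$ is at most twice its maximum on $5$-tuples from the net.
Each such value is $N(0,1/n)$, so this maximum exceeds $6$ with probability at most $21^{5n}e^{-18n}\le e^{-n}$.

Let $K_d\ge1$ be the constant in \eqref{eq:value} below, which depends only on $d$. Put
\[
\theta:=\frac1{6144K_d\Lambda},\qquad\delta:=\theta^2,\qquad\eta:=\frac\theta{3072}.
\]
Then $\eta=c_d/\Lambda$ for a constant $c_d>0$, and $\delta$ lies in the permitted range for large $n$.
Consider the points
\[
z_u:=\big(\hat u/2,\ \theta q_G(\hat u)\big),\qquad z'_v:=(\hat v/2,\ 0).
\]
They belong to $\B$ when $G$ is good. For every $G$ put
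\[
M_G(u,v):=f_G(z_u)-f_G(z'_v)-\nabla f_G(z'_v)^T(z_u-z'_v)+\eta .
\]
Direct calculation gives
\begin{equation}\label{eq:slack}
\begin{aligned}
M_G={}&\Lambda\Big[\big(\tfrac54+\theta^2|q_G(\hat u)|^2\big)^d-\big(\tfrac54\big)^d+\tfrac d2\big(\tfrac54\big)^{d-1}\big(1-\langle\hat u,\hat v\rangle\big)\Big]\\
&-\frac\theta{192}\Big(|q_G(\hat u)|^2-\langle q_G(\hat u),q_G(\hat v)\rangle\Big)+\eta .
\end{aligned}
\end{equation}
This polynomial has degree at most $2d$ in $G$, and at most $8d$ in each of $u$ and $v$.

\smallskip
\emph{Step 1: the functional is negative on average.}
By \eqref{eq:calib}, $\E_G\tE_G[M_G^\rho]$ is the mean of $M_G(u',v')$ in the following experiment.
Draw $(u,v)$.
Then draw, all independently, $\rho$-noisy copies $u',v'$ of $u,v$ and tensors $G_i\sim N(0,I+\Xi(u,v)/2)$.

Write $\Xi[x,y]:=\langle x^{\otimes4},\Xi y^{\otimes4}\rangle$.
This quantity depends only on the projections of $x$ and $y$ onto the span of $u$ and $v$.
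On $\B$ it is $4\|\Xi\|_{\rm op}$-Lipschitz in each argument.
The projections of $\hat u'-\rho\hat u$ and $\hat v'-\rho\hat v$ have $L^j$ norm $O_j(n^{-1/2})$.
Since $\delta^{-4}n^{-1/2}\to0$, relations \eqref{eq:hidden} and \eqref{eq:basis} give, uniformly over typical pairs,
\[
\Xi[\hat u',\hat u']=o(1),\qquad\Xi[\hat u',\hat v']=-\rho^8c^4+o(1)
\]
in every fixed $L^j$ norm.

Given $u,v,u',v'$, each coordinate of $\sqrt n\,q_G(\hat u')$ is a centered Gaussian with variance $1+\Xi[\hat u',\hat u']/2$.
Hence $\E|q_G(\hat u')|^2=1+o(1)$, and Jensen's inequality gives $\E|q_G(\hat u')|^{2j}=O_j(1)$.
Likewise,
\begin{align*}
\E\langle q_G(\hat u'),q_G(\hat v')\rangle&=\E\langle\hat u',\hat v'\rangle^4+\tfrac12\E\,\Xi[\hat u',\hat v']\\
&\le1-\tfrac12\rho^8(1-2\delta)^4+o(1)\le\tfrac23+o(1).
\end{align*}
Also $\E(1-\langle\hat u',\hat v'\rangle)=1-\rho^3\le3\delta$.
Substituting in \eqref{eq:slack}, we find for large $n$ that
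\begin{equation}\label{eq:value}
\E_G\tE_G[M_G^\rho]\le K_d\Lambda(\theta^2+\delta)-\frac\theta{768}+\eta .
\end{equation}
The same constant $K_d$ works for all $0<\theta\le1$ and all permitted $\delta$, so our choice of parameters is not circular.
For that choice, the right-hand side equals $-2\eta$.

\smallskip
\emph{Step 2: the remaining tensors contribute little.}
By \eqref{eq:slack}, the $L^4$ norm of $M_G^\rho(u,v)$ in $G$ is $O_d(\Lambda)$, uniformly in $u$ and $v$.
H\"older's inequality and the first assertion of Lemma~\ref{lem:low} give
\[
\big|\E_G\big[\mathbf 1_{\text{not good}}\,\tE_G[M_G^\rho]\big]\big|\le e^{-n/4}\,O_d(\Lambda)\,(\ell+1)n^\ell=o(\eta).
\]
Consequently, for large $n$,
\begin{equation}\label{eq:neg}
\E_G\big[\mathbf 1_{\rm good}\,\tE_G[M_G^\rho]\big]\le-\eta .
\end{equation}

\smallskip
\emph{Step 3: conclusion.}
Suppose that for every good $G$, the polynomial $f_G$ has an $\eta$-relaxation $S_G$ of size at most $2^{\kappa/2}-1$.
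Then $S_G$ contains the points $(z_u,f_G(z_u))$.
Since $f_G$ is convex on $\B$, the affine functions
\[
(z,\tau)\mapsto\tau+\eta-f_G(z'_v)-\nabla f_G(z'_v)^T(z-z'_v)
\]
are nonnegative on $S_G$.
Their values at those points are $M_G(u,v)$.
These values are at most some $W=O_d(\Lambda)$ that does not depend on the good tensor $G$.

Lemma~\ref{lem:fact} and Proposition~\ref{prop:func} give $\tE_G[M_G^\rho]\ge-WZ(G)$ for every good $G$.
The left-hand side of \eqref{eq:neg} is then at least $-W/n=-o(\eta)$, a contradiction.
Hence some good $G$ satisfies
\[
\sxc_\eta(f_G)>2^{\kappa/2}-1\ge\exp\big(n^{1/2000}\big).
\]
This proves the theorem. \qed

\section{Fractional Programs and the CCT Method}\label{sec:5}

We return to \eqref{FP}, with feasible set
\[
K:=\{x\in\B\mid h_i(x)\le0,\ i=1,\ldots,m\}.
\]
Assume that $K\ne\emptyset$, and that $f\ge0$ and $g>0$ on $K$.
Given relaxations $S_\phi$ of the polynomials $\phi\in\{f,-g,h_1,\ldots,h_m\}$, consider
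\begin{align}\label{SDP}
\inf_{s,t,\tau}\quad&\tau_f\tag{SDP}\\
\text{s.t.}\quad&t>0,\quad(s/t,\tau_\phi/t)\in S_\phi\ \text{ for each }\phi,\notag\\
&\tau_f\ge0,\quad\tau_{-g}\le-1,\quad\tau_{h_i}\le0,\ i=1,\ldots,m.\notag
\end{align}
Multiplying each description by $t$ and rescaling its auxiliary variables turns this into a semidefinite program.
The condition $t>0$ requires one block of order two.

\begin{corollary}\label{cor:upper}
Suppose that each of $f,-g,h_1,\ldots,h_m$ is a convex quadratic or a polynomial $p+\Lambda\omega^2$ as in Theorem~\ref{thm:upper}.
For $0<\eta\le1$, the relaxations can be chosen so that \eqref{SDP} has size
\[
O\big((m+1)(n^2+n\log^2(2n/\eta))\big)
\]
and $\inf\eqref{SDP}\le\inf\eqref{FP}$.
Moreover, every feasible point of \eqref{SDP} gives a point $\bar x:=s/t\in\B$ with
\[
h_i(\bar x)\le\eta,\quad i=1,\ldots,m,\qquad f(\bar x)-\eta\le\tau_f\,\big(g(\bar x)+\eta\big).
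\]
\end{corollary}

\begin{proof}
Use the $\eta$-relaxations from Theorem~\ref{thm:upper} and Lemma~\ref{lem:cubic}.
For $x\in K$, the choice $t=1/g(x)$, $s=tx$ and $\tau_\phi=t\phi(x)$ is feasible and has value $f(x)/g(x)$.
Conversely, feasibility gives $\tau_\phi/t\ge\phi(\bar x)-\eta$ for each $\phi$.
This yields $h_i(\bar x)\le\eta$, $1/t\le g(\bar x)+\eta$ and $f(\bar x)-\eta\le\tau_f/t$.
\end{proof}

For the negative result, take $K=\B$ and an affine denominator.
In this case level $k$ of the moment hierarchy of \cite{YJL} is
\begin{equation}\label{Qk}
\inf\big\{L(f)\mid L(g)\ge1,\ L(|x|^2-1)\le0,\ L(1+\Theta_k)\le C_g\big\}.\tag{Q$_k$}
\end{equation}
Here $L$ ranges over the linear functionals on polynomials of degree at most $2k$ that are nonnegative on squares.
Further, $\Theta_k:=\sum_j(x_j/a)^{2k}$ with $a>1$, and $C_g>2/\min_\B g$.

\begin{corollary}\label{cor:lower}
There is an absolute constant $\varepsilon_0>0$ such that, for every large $n$, some strongly convex sextic $f$ in $2n$ variables, positive on $\B$, has the following properties.
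Let $\mathcal G$ be the set of affine functions $g>0$ on $\B$ with $\min_\B f/g=1$.
\begin{enumerate}[\upshape (i)]
\item Let $S\subseteq\B\times\R$ be a spectrahedral shadow of size less than $\exp(n^{1/2000})$ that contains the graph of $f$ over $\B$.
Then for some $g\in\mathcal G$,
\[
\inf\{\tau\mid t>0,\ (s/t,\tau/t)\in S,\ t\,g(s/t)\ge1\}\le1-\varepsilon_0 .
\]
\item For each $k$ with $3\le k\le n^{1/2000}/(2\log n)$, there is $g\in\mathcal G$ with $\inf\eqref{Qk}\le1-\varepsilon_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $d=3$ and $\Lambda=10$, and put $\eta:=c_3/10$.
The resulting polynomial and its gradient are bounded on $\B$ by absolute constants.
After adding a constant, all its tangent planes at points of $\B$ take values in $[1,C_1]$ on $\B$, with $C_1$ absolute.
Call this polynomial $f$, and set $\varepsilon_0:=\eta/C_1$.

(i) The set $S$ is not an $\eta$-relaxation.
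So it contains a point $(x,\tau_0)$ with $\tau_0<f(x)-\eta$.
The tangent plane $g$ of $f$ at $x$ belongs to $\mathcal G$.
Take $t=1/g(x)$, $s=tx$ and $\tau=t\tau_0$.
Then $\tau<1-\eta/f(x)\le1-\varepsilon_0$.

(ii) Let $S$ consist of the pairs $(L(x),L(f))$, where $L$ is nonnegative on squares and satisfies $L(1)=1$, $L(|x|^2)\le1$ and $L(\Theta_k)\le1$.
This shadow has size at most $(2n+1)^k+2$ and satisfies the assumptions of (i).
Let $L$ represent the point $(x,\tau_0)$ found there.
Then $L/g(x)$ is feasible for \eqref{Qk}, because $2/g(x)<C_g$.
Its value is $\tau_0/g(x)\le1-\varepsilon_0$.
\end{proof}

\section{Conclusions}\label{sec:6}

For polynomials of degree at most four, a radial regularization with weight independent of the dimension gives both convexity and small semidefinite formulations at every accuracy.
From degree five on, it still gives convexity, but small formulations may fail to exist even for polynomially large weights.
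For fractional programs with convex sextic data, therefore, no relaxation of the numerator of polynomial size can replace the hierarchy of \cite{YJL}.

Three points remain open.
Theorem~\ref{thm:upper} needs the regularization, so it does not decide whether every convex quartic has small formulations at every accuracy.
Its formulations have size polylogarithmic in $1/\eta$, but they are not exact.
Finally, the exponent in Theorem~\ref{thm:lower} was not optimized, and we do not know the best one.

\small
\begin{thebibliography}{99}

\bibitem{ACZ} A.~A. Ahmadi, A.~Chaudhry, and J.~Zhang.
Higher-order Newton methods with polynomial work per iteration.
{\em Adv. Math.}, 452:109808, 2024.

\bibitem{AZ} A.~A. Ahmadi and J.~Zhang.
Complexity aspects of local minima and related notions.
{\em Adv. Math.}, 397:108119, 2022.

\bibitem{Ban} S.~Banach.
\"Uber homogene Polynome in $(L^2)$.
{\em Studia Math.}, 7:36--44, 1938.

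\bibitem{BHK} B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin.
A nearly tight sum-of-squares lower bound for the planted clique problem.
{\em SIAM J. Comput.}, 48(2):687--735, 2019.

\bibitem{BW} H.~H. Bauschke and X.~Wang.
The kernel average for two convex functions and its application to the extension and representation of monotone operators.
{\em Trans. Amer. Math. Soc.}, 361:5947--5965, 2009.

\bibitem{Ble} G.~Blekherman.
Convex forms that are not sums of squares.
arXiv:0910.0656, 2009.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta.
On the existence of 0/1 polytopes with high semidefinite extension complexity.
{\em Math. Program.}, 153:179--199, 2015.

\bibitem{CC} A.~Charnes and W.~W. Cooper.
Programming with linear fractional functionals.
{\em Naval Res. Logist. Quart.}, 9:181--186, 1962.

\bibitem{Epp} J.~B. Epperson.
The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel.
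{\em J. Funct. Anal.}, 87:1--30, 1989.

\bibitem{FSP} H.~Fawzi, J.~Saunderson, and P.~A. Parrilo.
Semidefinite approximations of the matrix logarithm.
{\em Found. Comput. Math.}, 19:259--296, 2019.

\bibitem{Fit} S.~Fitzpatrick.
Representing monotone operators by convex functions.
{\em Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
{\em Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem{HN} J.~W. Helton and J.~Nie.
Semidefinite representation of convex sets.
{\em Math. Program.}, 122(1):21--64, 2010.

\bibitem{KL} P.~K. Kothari and A.~D. Lin.
Exponential lower bounds on semidefinite programming relaxations for CSPs.
arXiv:2612.02300, 2026.

\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira.
Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio.
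arXiv:1907.11636, 2019.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Lower bounds on the size of semidefinite programming relaxations.
In {\em Proc. 47th ACM STOC}, pages 567--576, 2015.

\bibitem{Nes} Yu.~Nesterov.
Implementable tensor methods in unconstrained convex optimization.
{\em Math. Program.}, 186:157--183, 2021.

\bibitem{OD} R.~O'Donnell.
{\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{OAI} OpenAI.
Exponential PSD rank of positively shifted matching matrices.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{Riv} T.~J. Rivlin.
{\em Chebyshev Polynomials}, 2nd edition.
Wiley, 1990.

\bibitem{Schaible} S.~Schaible.
Parameter-free convex equivalent and dual programs of fractional programming problems.
{\em Z. Operations Res.}, 18:187--196, 1974.

\bibitem{SSW} L.~Slot, D.~Steurer, and M.~Wiedmer.
Hesse's redemption: efficient convex polynomial programming.
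arXiv:2511.03440, 2025.

\bibitem{Sze} G.~Szeg\H{o}.
{\em Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem{YJL} C.~Yang, L.~Jiao, and J.~H. Lee.
The Charnes--Cooper transformation and fractional programs with convex polynomials.
arXiv:2510.16400, 2025.

\end{thebibliography}

\end{document}
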